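\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\g}{\mathfrak{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title[Twenty generic torques]{TWENTY GENERIC TORQUES CONTROL EVERY ASYMMETRIC MULTIDIMENSIONAL RIGID BODY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a few torques, chosen before the body is known, can control the angular velocity of every asymmetric $n$-dimensional rigid body. We prove that a generic $20$-tuple of torques does so for each $n\geq3$, with or without isotropic linear damping, when the controls are unbounded. For $n\geq5$ the same torques steer simultaneously any finite family of distinct asymmetric bodies with a common damping coefficient. A generic pair of torques fails for some body, because of a symmetry which inverts the mass matrix. The number $20$ is not claimed to be optimal.
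\end{abstract}

\maketitle

\section{Introduction}

In \cite{Sa} Sarychev showed that an asymmetric multidimensional rigid body ({\bf MRB}) can be globally controlled by two torques, and announced criteria for generic choices of one, two or three torques. In these statements the body is given first, and the set of suitable torques depends on it. The same is true of the reachability criteria of \cite{BS}. For $n=3$, Agrachev, Baryshnikov and Sarychev \cite{ABS} fixed one torque and proved controllability of {\em generic} finite ensembles of undamped bodies.

Here we fix the torques first and require them to control {\em every} asymmetric body, whatever its moments of inertia and the position of its principal frame. We have not found this question in the literature. We show that a number of torques independent of $n$ suffices, and that for $n\geq5$ they also control every finite ensemble of distinct asymmetric bodies.

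Genericity for each body does not answer the question. The tuples which fail for one body form a proper algebraic set, but the body has $n(n+1)/2$ parameters, and these sets may sweep out almost everything. For pairs of torques we prove that they do.

A tuple fails when it lies in a proper linear subspace invariant for the Euler-Frahm equation. The obvious examples consist of block-diagonal matrices, and a generic tuple is not block-diagonal in any frame. Other invariant subspaces exist, some only for special moments of inertia, and we know of no classification of them. We prove, without classifying them, that the tuples they contain form a set of codimension larger than the number of effective parameters of the body. A rigidity lemma for $4\times4$ blocks puts these tuples in a closed algebraic cone. Its codimension can then be estimated on one convenient linear subspace.

Several ideas are borrowed. The algebra which governs the problem comes from \cite{Sa}, and the use of composition factors of its multiplication operators from \cite{BS}. Comparing the codimension of non-generating tuples with the dimension of a family of algebras is the method of \cite{FRW}.

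\section{Euler-Frahm equation and its algebra}

Let $n\geq3$ and $N=\dim so(n)=n(n-1)/2$. An {\bf MRB} is described by a positive definite symmetric {\em mass matrix} $C$. It is {\em asymmetric} if the eigenvalues $I_1,\ldots,I_n$ of $C$ are distinct; below, ``body'' always means an asymmetric one. Angular velocity $\Omega\in so(n)$ and momentum $M$ are related by $M=\I_C\Omega=C\Omega+\Omega C$. Free rotation obeys the Euler-Frahm equation
\[
\dot\Omega=\I_C^{-1}[C,\Omega^2]=\tfrac12\beta(\Omega,\Omega),\qquad
\beta(X,Y)=\I_C^{-1}[C,XY+YX].
\]
Denote by $\A_C$ the space $so(n)$ with the commutative product $\beta$. Subalgebras, ideals and isomorphisms will refer to this product, not to the commutator.

A {\em principal frame} is an orthonormal basis $e_1,\ldots,e_n$ with $Ce_i=I_ie_i$. In this frame
\[
\beta(X,Y)_{ij}=\tau_{ij}(XY+YX)_{ij},\qquad \tau_{ij}=\frac{I_i-I_j}{I_i+I_j}.
\]
Put $y\wedge z=yz^T-zy^T$ and $\Theta^{ij}=e_i\wedge e_j$. For distinct indices one has the multiplication table of \cite{Sa}:
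\begin{equation}\label{table}
\beta(\Theta^{ik},\Theta^{jk})=-\tau_{ij}\Theta^{ij},\qquad
\beta(\Theta^{ij},\Theta^{ij})=\beta(\Theta^{ij},\Theta^{kl})=0 .
\end{equation}
Let $L_{ij}=\beta(\Theta^{ij},\cdot)$. The operator $L_{ij}^2$ multiplies $\Theta^{ik}$ and $\Theta^{jk}$, $k\neq i,j$, by $-\tau_{ik}\tau_{jk}\neq0$, and annihilates the other basis matrices.

\section{Torques fixed in advance: problem setting and main results}

Consider the control system
\begin{equation}\label{sys}
\dot\Omega=\I_C^{-1}[C,\Omega^2]-\nu\Omega+\sum_{i=1}^rG^iu_i(t),\qquad \nu\geq0 .
\end{equation}
The controls take arbitrary real values unless a bound is stated. The system is {\em globally controllable} if any state can be steered to any other. It is so {\em in any time} if the duration $T>0$ of the motion can be prescribed arbitrarily.

Let $K^1,\ldots,K^r\in so(n)$ be independent of $C$. They can be applied to a body in two ways:
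\begin{itemize}
\item[(T)] {\em fixed torques}: $G^i=\I_C^{-1}K^i$, so that $\dot M=[M,\Omega]-\nu M+\sum K^iu_i$;
\item[(D)] {\em fixed directions}: $G^i=K^i$.
\end{itemize}
Setting (T) is the mechanical one and is used in \cite{ABS}. Setting (D) fixes the data in which the results of \cite{Sa} are expressed.

\begin{theorem}\label{main}
Let $n\geq3$ and $r=20$. There is an open dense set $\mathcal U\subset so(n)^{20}$ of full measure with the following property. For every tuple $(K^i)\in\mathcal U$, every asymmetric body $C$ and every $\nu\geq0$, in both settings {\rm(T)} and {\rm(D)}, system (\ref{sys}) is globally controllable in any time. If $\nu=0$, it is also globally controllable, with free time, under any bound $|u|\leq b$, $b>0$. $\Box$
\end{theorem}

Since $\mathcal U$ is open, one tolerance in the choice of torques serves all bodies.

The {\em ensemble} of bodies $C_1,\ldots,C_m$ is the system on $so(n)^m$ formed by their equations (\ref{sys}), with the same $K^i$, the same $\nu$ and the same functions $u_i(t)$.

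\begin{theorem}\label{ens}
For $n\geq5$ the set $\mathcal U$ can be chosen so that the conclusions of Theorem~\ref{main} hold for every finite ensemble of asymmetric bodies, provided the matrices $C_j$ are pairwise distinct in setting {\rm(T)}, or pairwise non-proportional in setting {\rm(D)}. $\Box$
\end{theorem}

Two torques in general position are not enough.

\begin{theorem}\label{low}
Consider setting {\rm(T)}. For each $n\geq3$ there is an open dense set of pairs $(K^1,K^2)$, each of which fails to make some asymmetric body globally controllable, whatever $\nu\geq0$. For $n=4$ the same is true of a nonempty open set of quadruples. $\Box$
\end{theorem}

\section{Proof of Theorem~\ref{main}}

\subsection{Reduction to generation}

The next proposition combines standard arguments. For the bracket computation see \cite{Sa,HS}, and for the use of scaling see \cite[Ch.~3]{Co}.

\begin{proposition}\label{gen}
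Let $\A=\A_{C_1}\oplus\cdots\oplus\A_{C_m}$ and $G^1,\ldots,G^r\in\A$. The system
$\dot x=\frac12\beta(x,x)-\nu x+\sum G^iu_i$
is globally controllable if and only if the $G^i$ generate $\A$. In that case it is globally controllable in any time and, for $\nu=0$ and free time, under any bound $|u|\leq b$, $b>0$. $\Box$
\end{proposition}

\begin{proof}
A subalgebra containing all $G^i$ is invariant, which proves necessity.

Let the $G^i$ generate $\A$, and suppose first that $\nu=0$. The double Lie bracket of the drift with constant fields $X,Y$ is the constant field $\beta(X,Y)$, so the system is bracket generating. The drift is divergence free, because $(\Omega^2)_{ij}$ does not involve $\Omega_{ij}$ for $i\neq j$. It also preserves the total energy, and is therefore recurrent by Poincar\'e's theorem. A bracket generating control-affine system with recurrent drift is globally controllable with controls in any neighborhood of $0$ (see \cite[Ch.~8]{AS} or \cite[Prop.~4.4]{ABS}).

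By Krener's theorem \cite[Ch.~8]{AS}, the set attainable from $0$ in time at most $1$ has an interior point. One can wait at $0$, so this set is attainable in time exactly $1$. Take a control steering the interior point to $0$. Its flow is a local diffeomorphism, so a neighborhood of $0$ is attainable from $0$ in some fixed time.

If $x(t)$ is a trajectory, so is $\lambda x(\lambda t)$, with control $\lambda^2u(\lambda t)$. Taking $\lambda$ large shows that every state is attainable from $0$ arbitrarily fast. Taking $\lambda=-1$ then shows that every state can be steered to $0$ arbitrarily fast. This gives controllability in any time.

For $\nu>0$ substitute $x(t)=e^{-\nu t}y(\sigma)$, $\sigma=(1-e^{-\nu t})/\nu$. Then $y$ obeys the undamped system with control $e^{2\nu t}u$. To steer $\tilde x$ to $\hat x$ in time $T$, steer $y$ from $\tilde x$ to $e^{\nu T}\hat x$ in time $(1-e^{-\nu T})/\nu$.
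\end{proof}

\subsection{Subalgebras containing a $4\times4$ block}

Until Subsection~\ref{vary} the body is fixed. We work in its principal frame and in the complexification $\g=so(n,\CC)$ of $\A_C$. The sign $\perp$ refers to the bilinear form $y^Tz$.

For $S\subset\{1,\ldots,n\}$ let $\g_S$ be the span of $\Theta^{ij}$, $i,j\in S$. For $l\notin S$ identify the {\em column} $E_l=\{y\wedge e_l:\ y\in\CC^S\}$ with $\CC^S$. The decomposition
\[
\g=\g_S\oplus\bigoplus_{l\notin S}E_l\oplus\g_{S^c}
\]
is preserved by the operators $\beta(X,\cdot)$, $X\in\g_S$. We regard the summands as modules over these operators. The action on $\g_{S^c}$ is zero, and
\begin{equation}\label{col}
\beta(X,y\wedge e_l)=(D_lXy)\wedge e_l,\qquad D_l=\diag(\tau_{il})_{i\in S}.
\end{equation}
The matrices $D_l$ and $D_m-D_l$, $m\neq l$, are invertible, since the $I_j$ are distinct and positive.

\begin{lemma}\label{block}
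Let a subalgebra $V$ contain $\g_S$, $|S|\geq4$. Then $V$ is the sum of $\g_S$, of some of the columns $E_l$, and of a subspace of $\g_{S^c}$. If $V\neq\g$, then $V\subset\g_{S'}\oplus\g_{S'^c}$ for a nonempty proper subset $S'$. $\Box$
\end{lemma}

\begin{proof}
For distinct $i,j,k\in S$ the operator $L_{ij}^2L_{ik}^2$ acts on $E_l$ as a nonzero multiple of the $i$-th coordinate projection, and $L_{ij}$ maps $e_i$ to a nonzero multiple of $e_j$. Hence $E_l$ is a simple module.

Suppose $E_l\cong E_m$, $l\neq m$. The spectra of $L_{ij}^2$ give $\tau_{il}\tau_{jl}=\tau_{im}\tau_{jm}$ for all $i\neq j$ in $S$, whence $D_m=\pm D_l$. The plus sign is impossible. So is the minus sign, because $\tau_{im}=-\tau_{il}$ means $I_i^2=I_lI_m$, which holds for at most one $i$.

Thus the $E_l$ and $\g_{S^c}$ are the isotypic components of their sum, and the first claim follows. For the second, apply the first to a maximal $S'\supset S$ with $\g_{S'}\subset V$. By maximality $V$ contains none of its columns.
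\end{proof}

A $4\times4$ block survives any small deformation of a subalgebra.

\begin{lemma}\label{rigid}
Let subalgebras $V_h$ converge to $V$ in a Grassmannian of $\g$ as $h\to\infty$, and let $V\supset\g_S$, $|S|=4$. Then $V_h\supset\g_S$ for large $h$. $\Box$
\end{lemma}

\begin{proof}
The limit $V$ is a subalgebra. By Lemma~\ref{block} it has a complement $W$ formed by some columns and a subspace of $\g_{S^c}$. In particular $\beta(\g_S,W)\subset W$. For large $h$ there are linear maps $\phi_h:\g_S\to W$, tending to $0$, with $X+\phi_hX\in V_h$.

Suppose infinitely many $\phi_h$ are nonzero. Along a subsequence, $\phi_h/\|\phi_h\|\to\phi\neq0$. For $X,Y\in\g_S$ we have
\[
\beta(X+\phi_hX,Y+\phi_hY)-\beta(X,Y)-\phi_h\beta(X,Y)\in V_h .
\]
Divide by $\|\phi_h\|$ and pass to the limit. The result lies in $V\cap W=0$, that is,
\begin{equation}\label{der}
\phi\beta(X,Y)=\beta(X,\phi Y)+\beta(Y,\phi X).
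\end{equation}

Write $S=\{i,j,k,m\}$, and let $y$ be the $E_l$-component of $\phi\Theta^{ij}$. Taking $X=Y=\Theta^{ij}$ gives $y_i=y_j=0$. Now take $X=\Theta^{ij}$, $Y=\Theta^{km}$. The left side of (\ref{der}) vanishes, and the $E_l$-components of the two terms on the right are supported in $\{i,j\}$ and $\{k,m\}$ respectively. Hence $y_k=y_m=0$.

So $\phi$ takes values in $\g_{S^c}$, and the right side of (\ref{der}) is always zero. The products $\beta(X,Y)$ span $\g_S$, so $\phi=0$, a contradiction.
\end{proof}

Call a subalgebra {\em thin} if it contains no $\g_S$ with $|S|=4$. Let $\mathcal E\subset\g^{20}$ be the set of tuples contained in some thin subalgebra. It is constructible by Chevalley's theorem. By Lemma~\ref{rigid} and compactness of the Grassmannians, it is closed in the usual topology. Hence {\em $\mathcal E$ is a closed algebraic cone}.

\subsection{Intersection of a subalgebra with a column}

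The stabilizer argument in the next proof is familiar from Kneser's theorem for products of codes \cite{MZ}.

\begin{lemma}\label{star}
For any subalgebra $V$, any $S$ and any $l\notin S$, the space $U=V\cap E_l\subset\CC^S$ has a basis of vectors with disjoint supports. If $V$ is thin, then $\dim U\leq|S|/2+1$. $\Box$
\end{lemma}

\begin{proof}
Assume $U\neq0$ and shrink $S$ so that no coordinate vanishes identically on $U$. Multiply vectors of $\CC^S$ coordinatewise, and let $U^2$ be the span of products of two elements of $U$.

Put $\Phi=D_l(\tau_{ij})_{i,j\in S}$. Schur's identity $\operatorname{Pf}(\tau_{ij})=\prod_{i<j}\tau_{ij}$, valid for index sets of even size \cite[Ch.~III, \S8]{Ma}, shows that $\dim\ker\Phi\leq1$.

The matrix $\beta(x\wedge e_l,y\wedge e_l)$ lies in $\g_S$ and has entries $-\tau_{ij}(x_iy_j+y_ix_j)$. Multiplying it by $z\wedge e_l$ and using (\ref{col}), we get
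\[
x\,\Phi(yz)+y\,\Phi(xz)\in U\qquad(x,y,z\in U).
\]
Add this relation for $(x,y,z)$ and for $(x,z,y)$, and subtract it for $(y,z,x)$. The result is $x\,\Phi(yz)\in U$. Thus
\[
\Phi(U^2)\subset\mathcal S:=\{f\in\CC^S:\ fU\subset U\}.
\]
The space $\mathcal S$ contains $1$ and is closed under multiplication. Hence it consists of the functions constant on the blocks of a partition $S=S_1\sqcup\cdots\sqcup S_p$. Consequently $U=\bigoplus U_a$ with $U_a\subset\CC^{S_a}$, and
\[
\sum_{a=1}^p\dim U_a^2=\dim U^2\leq p+1 .
\]

Choose $y\in U_a$ with no zero coordinate in $S_a$. Then $U_a^2\supset yU_a$. If equality holds, then $y^{-1}U_a\subset\mathcal S$, and so $\dim U_a=1$. Therefore $\dim U_a\geq2$ would imply $\dim U_a^2\geq3$, contradicting the displayed inequality. All $U_a$ are thus lines, and $\dim U=p$.

Three one-point blocks $\{i\},\{j\},\{k\}$ would give $\g_{\{i,j,k,l\}}\subset V$ by (\ref{table}). For thin $V$ there are at most two, so $|S|\geq2p-2$.
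\end{proof}

\subsection{Two counts of linear conditions}

We view $X\in so(s,\CC)$ as the linear form $z\wedge y\mapsto z^TXy$ on $\Lambda^2\CC^s$.

\begin{lemma}\label{count1}
Let $P,P'\subset\CC^s$ be subspaces of equal dimension, and $p=\min(\dim P,s-\dim P)$. The inclusion $XP\subset P'$ imposes at least $p(s-p)-p(p+1)/2$ independent linear conditions on $X\in so(s,\CC)$. $\Box$
\end{lemma}

\begin{proof}
The inclusion says that $X$ annihilates the image of $P'^\perp\otimes P$ in $\Lambda^2\CC^s$. The kernel of this map consists of the symmetric tensors over $P'^\perp\cap P$, a space of dimension at most $p$.
\end{proof}

\begin{lemma}\label{count2}
Let $|S|=s\geq5$, let $0\leq q\leq s/10$ be an integer, and put $v=\lceil s/4\rceil$. Let $l\neq m$ lie outside $S$. Let $\Gamma\subset E_l\oplus E_m$ be a subspace whose two projections have codimension at most $q$, and with $\dim(\Gamma\cap E_l)\leq q$. Then invariance of $\Gamma$ under $\beta(X,\cdot)$ imposes at least $v(s-q-v-1)$ independent linear conditions on $X\in\g_S$. $\Box$
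\end{lemma}

\begin{proof}
By (\ref{col}), invariance says that $X$ annihilates the span $H$ of the bivectors
\begin{equation}\label{biv}
D_l\xi\wedge y+D_m\xi'\wedge y',\qquad (y,y')\in\Gamma,\quad(\xi,\xi')\in\Gamma^\perp .
\end{equation}
Here $\xi$ ranges over $(\Gamma\cap E_l)^\perp\subset\CC^s$, which has codimension at most $q$.

For a subspace $Z\subset\CC^s$ let $H_Z$ be the image of $H$ in $\Lambda^2(\CC^s/Z)$. We claim that if $\dim Z=2k$ and $4k<s$, then there is $Z'\supset Z$ of dimension $2k+2$ with
\[
\dim H_Z-\dim H_{Z'}\geq s-q-2k-2 .
\]
Starting from $Z=0$ and summing over $k=0,\ldots,v-1$ then proves the lemma.

Suppose first that some $(y,y')\in\Gamma$ has components independent modulo $Z$. Put $Z'=Z+\CC y+\CC y'$. Choose $s-q-2k-2$ elements of $\Gamma^\perp$ for which the vectors $D_l\xi$ are independent modulo $Z'$. The corresponding bivectors (\ref{biv}) are independent in $H_Z$ and vanish in $H_{Z'}$.

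Otherwise the pairs $(y,y')$ define a linear space of maps $\CC^2\to\CC^s/Z$ of rank at most one. In such a space either all images lie in one line, or all kernels contain one line. Both projections of $\Gamma$ have dimension at least $s-q-2k\geq2$ modulo $Z$. Hence the second alternative holds, and there is $\lambda\neq0$ with $y'-\lambda y\in Z$ for all $(y,y')\in\Gamma$.

It follows that $(-\lambda\zeta,\zeta)\in\Gamma^\perp$ for every $\zeta\in Z^\perp$. Modulo $Z$, the bivector (\ref{biv}) becomes $\lambda\,w\wedge y$ with $w=(D_m-D_l)\zeta$. Since $D_m-D_l$ is invertible and $\dim Z^\perp>\dim Z$, we can choose $w\notin Z$. As $y$ varies, the bivectors $w\wedge y$ span a subspace of $H_Z$ of dimension at least $s-q-2k-1$. It vanishes in $H_{Z'}$ for any $Z'\supset Z+\CC w$.
\end{proof}

\subsection{Key codimension estimate}

\begin{proposition}\label{key}
For $n\geq7$ and every asymmetric body, the cone $\mathcal E$ has codimension at least $n(n+1)/2$ in $\g^{20}$. $\Box$
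\end{proposition}

\begin{proof}
Put $s=\lfloor4n/5\rfloor$, $q=\lfloor s/10\rfloor$, $v=\lceil s/4\rceil$, and
\[
S=\{1,\ldots,s\},\qquad E=\bigoplus_{l>s}E_l,\qquad \mathcal L=\g_S^{16}\times E^4\subset\g^{20}.
\]
Every irreducible component of $\mathcal E$ is a cone, and so meets $\mathcal L$ at $0$. By the affine dimension theorem \cite[Prop.~I.7.1]{Ha}, the codimension in $\mathcal L$ of such an intersection is at most the codimension of the component. It therefore suffices to bound from below the codimension of $\mathcal E\cap\mathcal L$ in $\mathcal L$.

Write points of $\mathcal L$ as $(X,Y)$, with $X=(X_1,\ldots,X_{16})$ and $Y=(Y_1,\ldots,Y_4)$. Regard $E_l$ now as a module over the sixteen operators $D_lX_i$. Call a subspace of $E_l$ {\em small} if its dimension is at most $q$, and {\em large} if its codimension is at most $q$.

{\em Step 1.} Let $\mathcal Z_1$ be the set of $X$ for which some $E_l$ has a submodule $P$ that is neither small nor large. Then $X_iP\subset D_l^{-1}P$ for all $i$, and $P$ varies in a Grassmannian of dimension $p(s-p)$, where $p=\min(\dim P,s-\dim P)$. By Lemma~\ref{count1}, $\mathcal Z_1$ has codimension at least
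\[
\kappa_1=\min_{q+1\leq p\leq s/2}\big(15p(s-p)-8p(p+1)\big).
\]

Let $X\notin\mathcal Z_1$. Since $3q<s$, a sum of two small submodules is not large, hence is small. So $E_l$ has a greatest small submodule $A_l$. In a composition series of $E_l$, exactly one step passes from small to large. Its factor $F_l$ has dimension at least $s-2q>q$, and all other factors have dimension at most $q$. By the Jordan-H\"older theorem, a submodule of $E_l$ is large if and only if $F_l$ is among its composition factors.

{\em Step 2.} Let $\mathcal Z_2$ be the set of $X\notin\mathcal Z_1$ with $F_l\cong F_m$ for some $l\neq m$. Write $F_l=B/A$ and $F_m=B'/A'$, with $A,A'$ small and $B,B'$ large. The preimage $\Gamma\subset B\oplus B'$ of the graph of an isomorphism is a submodule and satisfies the hypotheses of Lemma~\ref{count2}. Grassmannians of $\CC^{2s}$ have dimension at most $s^2$, so $\mathcal Z_2$ has codimension at least
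\[
\kappa_2=16v(s-q-v-1)-s^2 .
\]

{\em Step 3.} Let $X\notin\mathcal Z_1\cup\mathcal Z_2$, and let the tuple $(X,Y)$ lie in a thin subalgebra $V$. We claim that every $Y_j$ belongs to $\bigoplus_l A_l$.

If not, the submodule $V\cap E$ has a large projection to some $E_l$, and hence has the composition factor $F_l$. The quotient $(V\cap E)/(V\cap E_l)$ embeds in $\bigoplus_{m\neq l}E_m$, where this factor does not occur. Therefore it occurs in $V\cap E_l$, and
\[
\dim(V\cap E_l)\geq s-q>s/2+1 .
\]
This contradicts Lemma~\ref{star}. The spaces $A_l$ depend only on $X$. So for each such $X$ the possible $Y$ lie in a subspace of codimension at least
\[
\kappa_3=4(n-s)(s-q).
\]

{\em Step 4.} It remains to check that each $\kappa_j$ is at least $n(n+1)/2$. For $n=7,8,9$ the triples $(\kappa_1,\kappa_2,\kappa_3)$ are $(42,39,40)$, $(39,60,48)$, $(74,79,56)$, against $28$, $36$, $45$.

For $n\geq10$ we have $s\geq8$ and $n\leq(5s+4)/4$, whence
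\[
n(n+1)/2\leq(5s+4)(5s+8)/32\leq1.1\,s^2 .
\]
The expression defining $\kappa_1$ is concave in $p$. Evaluating it at $s/10$ and $s/2$ gives
\[
\kappa_1\geq\min(1.27s^2-0.8s,\ 1.75s^2-4s)\geq1.1\,s^2 .
\]
Since $v\geq s/4$ and $v+s/4\leq s-q-1$, replacing $v$ by $s/4$ does not increase $\kappa_2$. Hence $\kappa_2\geq1.6s^2-4s\geq1.1\,s^2$. Finally $n/2\leq s\leq4n/5$, so
\[
\kappa_3\geq3.6\,s(n-s)\geq0.576\,n^2\geq n(n+1)/2 .\qedhere
\]
\end{proof}

\subsection{Letting the body vary}\label{vary}

We require of a tuple $(K^i)$, first, that
\begin{equation}\label{exp}
\dim\sum_iK^iP>\dim P\quad\mbox{for every subspace }0\neq P\neq\CC^n .
\end{equation}
If this fails, all $K^i$ map some such $P$ into a subspace $P'$ of the same dimension. By Lemma~\ref{count1}, these tuples form an algebraic set of codimension at least
\[
\min_{1\leq p\leq n/2}\big(18p(n-p)-10p(p+1)\big)\geq4n-10>0 .
\]

For $n\leq6$ we have $N\leq15$. Let $\mathcal U$ consist of the tuples which satisfy (\ref{exp}) and span $so(n)$. Proposition~\ref{gen} applies at once.

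Let $n\geq7$. Suppose that $(K^i)$ satisfies (\ref{exp}), but for some body $C$, in one of the two settings, the $G^i$ generate a proper subalgebra. If its complexification were not thin, Lemma~\ref{block} would make all $G^i$, and hence all $K^i$, block-diagonal in the principal frame. This contradicts (\ref{exp}). So the tuple $(G^i)$, written in the principal frame, is a real point of the cone $\mathcal E=\mathcal E(I)$, where $I=(I_1,\ldots,I_n)$.

Multiplying $C$ by a positive number changes neither $\beta$ nor the span of the $G^i$, so we may assume $I_1=1$. Consider the set $\Sigma$ of triples $(O,I,G)$, where $O\in O(n)$, the $I_j$ are distinct and positive with $I_1=1$, and $G$ is a real point of $\mathcal E(I)$. It is semialgebraic by the Tarski-Seidenberg theorem. Proposition~\ref{key} gives
\[
\dim\Sigma\leq N+(n-1)+20N-n(n+1)/2=20N-1 .
\]
The tuple $(K^i)$ lies in the image of $\Sigma$ under one of the two polynomial maps
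\[
K^i=OG^iO^T,\qquad K^i=O\,(\I_{\diag I}G^i)\,O^T .
\]
Neither these maps nor taking closures increases the dimension of a semialgebraic set \cite[\S2.8]{BCR}. Let $\mathcal U$ be the set of tuples which satisfy (\ref{exp}) and lie outside the closures of both images. It is open, dense and of full measure. For its tuples the $G^i$ generate $\A_C$ for every body $C$, in both settings. Proposition~\ref{gen} completes the proof of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{ens}}

\subsection{Ideals and isomorphisms}

\begin{proposition}\label{iso}
Let $n\geq5$, and let $C,C'$ be asymmetric bodies. The algebra $\A_C$ is simple. For every isomorphism $\psi:\A_C\to\A_{C'}$ there are $O\in O(n)$, $\gamma=\pm1$ and $c>0$ such that
\[
\psi X=\gamma\,OXO^T,\qquad C'=c\,OC^{\gamma}O^T.\qquad\Box
\]
\end{proposition}

\begin{proof}
Since $n\geq5$, the product of the operators $L_{km}^2L_{lm}^2$ over all $m\neq k,l$ is a nonzero multiple of the coordinate projection onto $\RR\Theta^{kl}$. So a nonzero ideal contains a basis matrix, and by (\ref{table}) it contains all of them.

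Call a symmetric bilinear form $Q$ {\em conserved} if $Q(X,\beta(X,X))=0$ for all $X$. By polarization this means
\[
Q(X,\beta(Y,Z))+Q(Y,\beta(Z,X))+Q(Z,\beta(X,Y))=0 .
\]
Substitute the triples $(\Theta^{ij},\Theta^{ij},\Theta^{kj})$ and $(\Theta^{ij},\Theta^{km},\Theta^{lm})$, with distinct indices. This gives $Q(\Theta^{ij},\Theta^{ik})=Q(\Theta^{ij},\Theta^{kl})=0$, so every conserved form is diagonal. For each $k$ the form $Q_k(X,Y)=\sum_{i\neq k}X_{ik}Y_{ik}/\tau_{ik}$ is conserved, because
\[
Q_k(X,\beta(X,X))=2(Xe_k)^TX(Xe_k)=0 .
\]
Its kernel is the subalgebra of matrices with zero $k$-th column.

Write each of the two algebras in its own principal frame. The pullback of $Q'_k$ by $\psi$ is conserved. Hence $\psi^{-1}(\ker Q'_k)$ is a subalgebra of codimension $n-1$ spanned by basis matrices. By (\ref{table}) it is the block-diagonal subalgebra of a partition of the indices, and the codimension forces blocks of sizes $n-1$ and $1$. After renumbering the second frame, $\psi(\ker Q_k)=\ker Q'_k$ for all $k$. Taking intersections, we find $\psi\Theta^{ij}=c_{ij}\Theta^{ij}$ with real $c_{ij}=c_{ji}\neq0$. Table (\ref{table}) gives
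\begin{equation}\label{cij}
\tau_{ij}c_{ij}=\tau'_{ij}c_{ik}c_{jk}\qquad(i,j,k\mbox{ distinct}).
\end{equation}

Thus $c_{ij}c_{ik}c_{jk}$ does not depend on $k$. By symmetry it has the same value $\gamma^3$, $\gamma\in\RR\setminus\{0\}$, for all triples. For fixed $k\neq l$, the ratios $\rho_i=c_{ik}/c_{il}$, $i\neq k,l$, satisfy $\rho_i\rho_j=1$ for $i\neq j$. There are at least three of them, so $\rho_i=\pm1$. Hence all $|c_{ij}|$ equal $|\gamma|$, and $c_{ij}=\gamma\epsilon_i\epsilon_j$ with the signs $\epsilon_1=1$, $\epsilon_i=c_{1i}/\gamma$.

Now (\ref{cij}) reads $\tau_{ij}=\gamma\tau'_{ij}$. Both $\tau$ and $\tau'$ satisfy the identity
\[
\tau_{ij}+\tau_{jk}+\tau_{ki}=-\tau_{ij}\tau_{jk}\tau_{ki}\neq0,
\]
so $\gamma=\pm1$. Then $I'_i/I'_j=(I_i/I_j)^\gamma$. The signs $\epsilon_i$ and the changes of frame combine into $O$.
\end{proof}

\subsection{Controllability of ensembles}

Take the set $\mathcal U$ of Subsection~\ref{vary}. Let $V\subset\A_{C_1}\oplus\cdots\oplus\A_{C_m}$ be the subalgebra generated by the controlled directions of the ensemble. By Proposition~\ref{gen} we must show that $V$ is the whole sum. We use Goursat's argument and induction on $m$; the case $m=1$ is done.

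By induction $V$ projects onto $\A'=\A_{C_1}\oplus\cdots\oplus\A_{C_{m-1}}$. It also projects onto $\A_{C_m}$, so $V\cap\A_{C_m}$ is an ideal of that simple algebra. If the ideal is nonzero, we are done.

Otherwise $V$ is the graph of a surjective homomorphism $\A'\to\A_{C_m}$. The images of the summands are ideals which annihilate each other, so exactly one of them is nonzero. We obtain, for some $j<m$, an isomorphism $\psi:\A_{C_j}\to\A_{C_m}$ which carries the directions $G^i$ of $C_j$ to those of $C_m$.

By Proposition~\ref{iso} this means that $gK^ig^T=\gamma K^i$ for all $i$, where
\[
g=O\ \mbox{ in setting (D)},\qquad g=\sqrt c\;OC_j^{(\gamma-1)/2}\ \mbox{ in setting (T)}.
\]
For $\gamma=-1$ we used here the identity $\I_{C^{-1}}X=C^{-1}(\I_CX)C^{-1}$.

Put $h=\gamma(g^T)^{-1}$, so that $gK^i=K^ih$, and let $\lambda\in\CC$ be an eigenvalue of $h$. Each $K^i$ maps the kernel and the image of $h-\lambda$ into the kernel and the image of $g-\lambda$, respectively. If $h\neq\lambda$, apply (\ref{exp}) to both subspaces and add the inequalities. This gives $n>n$.

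Hence $h$ and $g$ are scalar. As $g$ is real and $g^2=\gamma$, we get $\gamma=1$ and $g=\pm1$. Thus $C_m=cC_j$, with $c=1$ in setting (T). This contradicts the hypothesis and proves Theorem~\ref{ens}.

\section{Proof of Theorem~\ref{low}}

The inversion $C\mapsto C^{-1}$ of Proposition~\ref{iso} is a symmetry of certain bodies, and produces subalgebras for them.

\begin{lemma}\label{recip}
Let $n\geq3$, let $R$ be a real $n\times n$ matrix with $R^2=1$, and put $C=(R^TR)^{1/2}$. Then $\I_C^{-1}\{M\in so(n):\ R^TMR=-M\}$ is a proper subalgebra of $\A_C$. $\Box$
\end{lemma}

\begin{proof}
Write $R=JC$ with $J$ orthogonal. Then also $R=R^{-1}=J^{-1}(JC^{-1}J^{-1})$. Uniqueness of the polar decomposition gives $J=J^{-1}=J^T$ and $JCJ=C^{-1}$. Consequently
\[
R^T(\I_C\Omega)R=\I_C(J\Omega J),\qquad R^T[C,\Omega^2]R=-[C,(J\Omega J)^2].
\]
By the first identity our subspace is $\{\Omega:\ J\Omega J=-\Omega\}$, of dimension at most $n^2/4<N$. By the second, it contains $\beta(\Omega,\Omega)$ together with $\Omega$.
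\end{proof}

We use the canonical form of pairs of real skew-symmetric matrices \cite{Th}. Every such pair is congruent to a direct sum of pairs of the form
\[
\begin{pmatrix}0&B_i\\-B_i^T&0\end{pmatrix},\qquad i=1,2,
\]
with $B_i$ of size $k\times k$ or $k\times(k+1)$, $k\geq0$. On each summand take the block matrix $\pm\diag(1,-1)$. With suitable signs we obtain, for any pair $(K^1,K^2)$, an involution $R$ such that
\[
R^TK^iR=-K^i,\qquad \operatorname{tr}R\in\{0,1\}.
\]

For $g\in GL(n,\RR)$ the involution $R_g=g^{-1}Rg$ has the same relation to the pair $(g^TK^ig)$. The discriminant of $R_g^TR_g$ is a rational function of $g$, and it is not identically zero. Indeed, involutions of equal trace are conjugate, so one of the $R_g$ equals $J\diag(2^{2i-n-1})_{i=1}^n$, where $J$ reverses the order of the coordinates.

Hence there are $g$ arbitrarily close to the identity for which $(R_g^TR_g)^{1/2}$ has simple spectrum. By Lemma~\ref{recip} and Proposition~\ref{gen}, the pair $(g^TK^ig)$ does not control this body. So the pairs which fail for some body are dense. They form a semialgebraic set, which therefore contains an open dense set.

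For $n=4$, four independent skew forms annihilate a plane in $\Lambda^2\RR^4$. For a nonempty open set of quadruples the Pfaffian is indefinite on this plane. The plane is then spanned by two decomposable bivectors with nonzero exterior product. They define complementary planes in $\RR^4$, isotropic for all four forms. Let $R$ equal $1$ on one of them and $-1$ on the other. The preceding argument shows that failing quadruples are dense in this open set, and so contain an open set. Theorem~\ref{low} is proved.

\section{Concluding remarks}

1. Let $r(n)$ be the least $r$ such that a generic $r$-tuple of torques, in setting (T), controls every asymmetric body. We have shown that $3\leq r(n)\leq20$ and $r(4)\geq5$. The exact value for large $n$ is not determined here. In particular, we do not know whether it equals $3$.

2. The lower bound is caused by the unknown principal frame. If the frame and the order $I_1<\cdots<I_n$ are given, one torque $y\wedge e_n$, with real nonzero $y_1,\ldots,y_{n-1}$, serves for all values of the $I_j$. Since $\I_C^{-1}$ preserves this class of matrices, it suffices to treat setting (D). In the proof of Lemma~\ref{star}, $U_a$ is then spanned by the restriction $y_a$ of $y$, and $\Phi(y_a^2)$ is constant on $S_a$. If $|S_a|\geq2$, this vector has opposite signs at the first and last indices of $S_a$. So all blocks are points, and the torque generates $\A_C$.

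3. The hypothesis on $n$ in Theorem~\ref{ens} cannot simply be dropped. For $n=3$, adding a small multiple of the identity to $\I_C^{-1}$ gives a different body with the same equation for $M$, and in setting (T) the two bodies cannot be steered independently. We have not treated ensembles for $n=4$.

\end{document}
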